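# A Short Convergence Proof for Asynchronous Stochastic Dual Coordinate Ascent without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the two linear convergence theorems of Huo and Huang for asynchronous dual-free stochastic dual coordinate ascent (Asy-df SDCA). One expansion of a square splits the change in the potential into a pseudo-dual part and a gradient part. The first gives the contraction and does not involve the delay. The second is bounded by the squared distance between the stale and current iterates. The same argument covers convex and non-convex losses. It keeps the original step sizes, multiplies the exponent of the rate by the number of samples, and lets the delay depend on the sample.

## 1 Introduction

Given smooth losses $\phi_1,\dots,\phi_n$ and $\lambda>0$, the problem of interest is

$$
\min_{w\in\mathbb R^d} P(w)=\frac1n\sum_{i=1}^n\phi_i(w)+\frac\lambda2\|w\|^2. \tag{1}
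$$

In [11], SDCA was shown to solve (1) at a linear rate when the losses are convex. In [9, 10], Shalev-Shwartz introduced a dual-free variant that also handles non-convex losses. In [4], Huo and Huang ran this variant asynchronously on a star network, with delays at most $\Delta$. Their main theorem gives contraction by $e^{-\eta\lambda}$ per epoch of $n$ updates, for convex $L$-smooth losses and step size $\eta\le 1/(2L+n\lambda+4L\Delta)$. A second theorem treats non-convex losses.

The revised version [5] has step sizes that deteriorate with $\Delta^2$. (There is also a conference paper [6], whose proofs we have not examined.) General frameworks for asynchronous randomized methods appear in [2, 8], with longer analyses and different bounds.

The proofs in [4, 5] regard the update as a stochastic gradient of $P$ at the stale iterate. They derive separate primal and dual recursions, then move objective gaps, distances and inner products between the stale and current iterates. This is done once for each theorem. Two steps of [4] also need repair (Appendix C).

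In this paper we do not treat the update as a gradient estimate. We write it as a pseudo-dual error plus a gradient error and keep the two apart. The pseudo-dual error is never stale, and it alone supplies the rate. For convex losses, the gradient error is then controlled by one deterministic inequality. The proof needs no unbiasedness, objective gaps, variance lemma, inner products between different updates, or recursion over epochs. The non-convex theorem follows by replacing one estimate.

The tools are not new. The potential, the primal-dual relation and the expansion of the square come from [9], and the weights from [4]. Cocoercivity at a stale iterate is used in [2, 8], and [3] has a similar estimate for delayed gradient descent. Our last step is a case of the sequence arguments in [1, 3], which we prove directly. Our contribution is the splitting and the single short proof that results.

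## 2 Asynchronous Dual Free Stochastic Dual Coordinate Ascent Method

Each sample $i$ belongs to one worker, which stores a pseudo-dual vector $\alpha_i\in\mathbb R^d$. The server stores $w$. The initial vectors $\alpha_i^0$ are fixed and arbitrary.

**Algorithm 1** Asy-df SDCA (Worker). Repeat:

1. Read the server's vector, and call it $\hat w$.
2. Draw a local sample $i$ and set $v=\nabla\phi_i(\hat w)+\alpha_i$.
3. Set $\alpha_i\leftarrow\alpha_i-\eta\lambda n v$ and send $v$ to the server.

**Algorithm 2** Asy-df SDCA (Server). Start from $w^0=\frac1{\lambda n}\sum_i\alpha_i^0$. On receiving $v$, set $w\leftarrow w-\eta v$.

Let $(w^t,\alpha^t)$ be the result of the first $t$ updates received by the server, so that $s$ epochs correspond to $t=sn$. Only one worker changes $\alpha_i$, so it is never stale. If update $t$ uses sample $i=i_t$ and has delay $\tau_t\in\{0,\dots,t\}$, then

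$$
v^t=\nabla\phi_i(w^{t-\tau_t})+\alpha_i^t,\qquad
\alpha_i^{t+1}=\alpha_i^t-\eta\lambda n v^t,\qquad
w^{t+1}=w^t-\eta v^t, \tag{2}
$$

and the other pseudo-dual vectors are unchanged.

As in the analysis of [4], we model $i_t$ as uniform on $\{1,\dots,n\}$ given $(w^t,\alpha^t)$. The delay may depend on $i_t$ and on the past. In [4], a worker reads an iterate $w^{s,t-\tau}$ of the current epoch $s$, so all delays are less than $n$. We also allow reads from earlier epochs. Appendix C lists the misprints of [4] that we have corrected.

Let $w^*$ minimize $P$, and put $\alpha_i^*=-\nabla\phi_i(w^*)$. The update (2) preserves $\lambda w^t=\frac1n\sum_i\alpha_i^t$, and $\nabla P(w^*)=0$ is the same relation at the optimum. Hence

$$
\frac1n\sum_{i=1}^n(\alpha_i^t-\alpha_i^*)=\lambda(w^t-w^*). \tag{3}
$$

## 3 Convergence Analysis

Both cases use the following potential and rate, with a constant $M$ that depends on the case:

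$$
C_t=\|w^t-w^*\|^2+\frac1{2M\lambda n}\sum_{i=1}^n\|\alpha_i^t-\alpha_i^*\|^2,
\qquad r=\min\Big\{\eta\lambda,\frac1\Delta\Big\}. \tag{4}
$$

Here $\Delta\ge0$ is an integer and $1/0=\infty$.

### 3.1 Convex Case

**Assumption 1**

- Each $\phi_i$ is $L$-smooth: $\|\nabla\phi_i(u)-\nabla\phi_i(y)\|\le L\|u-y\|$.
- Each $\phi_i$ is convex.
- Every delay satisfies $\tau_t\le\Delta$.

**Theorem 1** *Suppose Assumption 1 holds, and let $M=L$. If*

$$
0<\eta\le\frac1{2M+n\lambda+4M\Delta}, \tag{5}
$$

*then for all $t\ge0$,*

$$
\mathbb E[C_t]\le e^{-rt}C_0. \tag{6}
$$

*If no delay exceeds $n$, as in [4], then for all $s\ge0$ and whatever the value of $\Delta$,*

$$
\mathbb E[C_{sn}]\le e^{-\eta\lambda ns}C_0\le e^{-\eta\lambda s}C_0. \tag{7}
$$

The outer inequality in (7) is Theorem 1 of [4]. By (6), it remains true for delays spanning many epochs, provided $\eta\lambda\Delta\le n$. Some restriction of this kind is necessary (Appendix C).

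### 3.2 Non-Convex Case

**Assumption 2**

- Each $\phi_i$ is $L$-smooth, but need not be convex.
- The average $f=\frac1n\sum_i\phi_i$ is $\gamma$-strongly convex, with $\gamma>\lambda$. In particular, $(u-y)^T(\nabla f(u)-\nabla f(y))\ge\gamma\|u-y\|^2$.
- Every delay satisfies $\tau_t\le\Delta$.

The condition $\gamma>\lambda$ is implicit in [4], whose potential has the weight $1/(\gamma-\lambda)$.

**Theorem 2** *Suppose Assumption 2 holds, and let $M=L^2/(\gamma-\lambda)$. If $\eta$ satisfies (5), then both conclusions of Theorem 1 hold.*

This contains Theorem 2 of [4]. The potential there is $C_t/(\gamma-\lambda)$, and the step size condition has the form

$$
q\eta^2+\Big(\frac{2\Delta+1}{\gamma-\lambda}+\frac{n\lambda}{2L^2}\Big)\eta\le\frac1{2L^2},\qquad q\ge0. \tag{8}
$$

Dropping $q\eta^2$ and multiplying by $2L^2$ gives (5).

## References

[1] Arda Aytekin, Hamid Reza Feyzmahdavian, and Mikael Johansson. Analysis and implementation of an asynchronous optimization algorithm for the parameter server. *arXiv:1610.05507*, 2016.

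[2] Damek Davis. SMART: The stochastic monotone aggregated root-finding algorithm. *arXiv:1601.00698*, 2016.

[3] Hamid Reza Feyzmahdavian and Mikael Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. *arXiv:2109.04522*, 2021.

[4] Zhouyuan Huo and Heng Huang. Distributed asynchronous stochastic dual coordinate ascent without duality. *arXiv:1605.09066*, version dated May 31, 2016.

[5] Zhouyuan Huo and Heng Huang. Distributed asynchronous dual free stochastic dual coordinate ascent. *arXiv:1605.09066*, revised version.

[6] Zhouyuan Huo, Xue Jiang, and Heng Huang. Asynchronous dual free stochastic dual coordinate ascent for distributed data mining. In *IEEE International Conference on Data Mining*, 2018.

[7] Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[8] Zhimin Peng, Yangyang Xu, Ming Yan, and Wotao Yin. ARock: An algorithmic framework for asynchronous parallel coordinate updates. *arXiv:1506.02396*, 2015.

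[9] Shai Shalev-Shwartz. SDCA without duality. *arXiv:1502.06177*, 2015.

[10] Shai Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. In *International Conference on Machine Learning*, 2016.

[11] Shai Shalev-Shwartz and Tong Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research*, 14:567–599, 2013.

## A Proof of Theorem 1

We use the textbook cocoercivity inequality [7, Theorem 2.1.5]: if $\phi$ is convex and $L$-smooth, then

$$
\|\nabla\phi(u)-\nabla\phi(y)\|^2\le L\,(u-y)^T(\nabla\phi(u)-\nabla\phi(y)). \tag{9}
$$

To verify it, note that $\psi(u)=\phi(u)-\phi(y)-\nabla\phi(y)^T(u-y)$ is nonnegative and $L$-smooth. Thus $0\le\psi(u-\nabla\psi(u)/L)\le\psi(u)-\|\nabla\psi(u)\|^2/(2L)$. Adding the same inequality with $u$ and $y$ exchanged gives (9).

**Proof of Theorem 1.** Fix $t$, write $i=i_t$, and set

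$$
x=w^t-w^*,\qquad z=w^{t-\tau_t}-w^t,\qquad a=\alpha_i^t-\alpha_i^*,\qquad g=\nabla\phi_i(w^{t-\tau_t})-\nabla\phi_i(w^*).
$$

The update is $v=v^t=a+g$, so $\|v\|^2-2a^Tv=\|g\|^2-\|a\|^2$. It replaces $x$ by $x-\eta v$ and $a$ by $a-\eta\lambda nv$. Expanding (4) and using (5),

$$
\begin{aligned}
C_{t+1}-C_t+2\Delta\|\eta v\|^2
&=-2\eta x^Tv+\frac\eta{2M}\Big(\eta(2M+n\lambda+4M\Delta)\|v\|^2-2a^Tv\Big)\\
&\le-\eta\underbrace{\Big(\frac{\|a\|^2}{2M}+2x^Ta\Big)}_{T_1}
+\eta\underbrace{\Big(\frac{\|g\|^2}{2M}-2x^Tg\Big)}_{T_2}.
\end{aligned} \tag{10}
$$

For $T_1$, average over $i$ and use (3):

$$
\mathbb E[T_1\mid w^t,\alpha^t]=\frac1{2Mn}\sum_{j=1}^n\|\alpha_j^t-\alpha_j^*\|^2+2\lambda\|x\|^2\ge\lambda C_t. \tag{11}
$$

For $T_2$, inequality (9) reads $\|g\|^2\le M(x+z)^Tg$. Therefore

$$
T_2\le 2z^Tg-\frac{3\|g\|^2}{2M}\le 2M\|z\|^2, \tag{12}
$$

because $2z^Tg\le2M\|z\|^2+\|g\|^2/(2M)$.

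Let $D_j=\mathbb E\|\eta v^j\|^2$, with $D_j=0$ for $j<0$. Since $z=\sum_{j=t-\tau_t}^{t-1}\eta v^j$, Cauchy–Schwarz gives $\mathbb E\|z\|^2\le\Delta\sum_{j=t-\Delta}^{t-1}D_j$. Also $2M\eta\Delta\le\frac12$ by (5), and $1-\eta\lambda\le e^{-r}$. Taking expectations in (10) yields

$$
\mathbb E[C_{t+1}]+2\Delta D_t\le e^{-r}\,\mathbb E[C_t]+\frac12\sum_{j=t-\Delta}^{t-1}D_j. \tag{13}
$$

Multiply by $e^{r(t+1)}$ and sum over $0\le t<N$. For $0\le j<N$, the coefficient of $D_j$ on the left is $2\Delta e^{r(j+1)}$. On the right it is at most $\frac12\Delta e^{r\Delta}e^{r(j+1)}$, which is no larger because $e^{r\Delta}\le e<4$. The remaining terms telescope to $e^{rN}\mathbb E[C_N]\le C_0$, which is (6).

If no delay exceeds $n$, apply (6) with $\min\{\Delta,n\}$ in place of $\Delta$. Condition (5) still holds, and now $r=\eta\lambda$ because $\eta\lambda\le1/n$. This gives (7). ∎

## B Proof of Theorem 2

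**Proof of Theorem 2.** Convexity and the choice $M=L$ entered Appendix A only through (12), which was used in expectation. So it suffices to show $\mathbb E[T_2]\le2M\,\mathbb E\|z\|^2$.

Put $\mu=\gamma-\lambda$. Then $\mu M=L^2$, and $\mu\le M$ because $\mu\le\gamma\le L$. Let $h=\nabla\phi_i(w^t)-\nabla\phi_i(w^*)$. Smoothness gives the first two of the following inequalities. Uniform sampling and strong convexity of $f$ give the third.

$$
\begin{aligned}
\frac{\|g\|^2}{2M}&\le\frac\mu2\|x+z\|^2\le\mu\|x\|^2+\mu\|z\|^2,\\
-2x^T(g-h)&\le2L\|x\|\|z\|\le\mu\|x\|^2+M\|z\|^2,\\
\mathbb E[-2x^Th]&\le-2\mu\,\mathbb E\|x\|^2.
\end{aligned}
$$

Taking expectations and adding, $\mathbb E[T_2]\le(\mu+M)\,\mathbb E\|z\|^2\le2M\,\mathbb E\|z\|^2$. ∎

## C Relation to the Printed Statements

This appendix is not needed for the proofs. It explains how we read [4]. Numbers marked "Eq." refer to that paper, and all examples have $d=1$.

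**The algorithm.** The pseudocode of [4] omits the factor $n$ in the update of $\alpha_i$. Its proofs include that factor, through $\beta=\eta\lambda n$ in Eq. 24. They also rely on the initialization $w^0=\frac1{\lambda n}\sum_i\alpha_i^0$ of [9]. This is necessary, since $w-\frac1{\lambda n}\sum_i\alpha_i$ is invariant and vanishes at the optimum.

**The potentials.** For Theorem 2 we use the potential in Eq. 40. For Theorem 1, the proof in [4] sets $c_a=1/(2L\lambda)$ and $c_b=1$, which gives our (4). Eqs. 4 and 19 print the weight $1/(2L)$ instead of $1/(2L\lambda n)$, and with that weight the claim is false.

To see this, take $n=2$, $\phi_i=0$, $L=\lambda$, $\Delta=1$, $\eta=1/(8\lambda)$ and $\alpha^0=(\lambda,-\lambda)$. With probability $1/2$ the same sample is drawn twice, and then $|w-w^*|=7/32$ after one epoch. The printed upper bound is at most $\lambda$, which can be arbitrarily small.

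**The non-convex step size.** Eqs. 7 and 39 print $n$ where (8) has $n\lambda$. The factor $\lambda$ is lost when $\beta$ is substituted between Eqs. 34 and 36. For $\lambda\le1$, the printed condition implies (8), so Theorem 2 covers it. For $\lambda>1$, it can permit divergence.

For example, take $n=\lambda=90$, $\phi_i(w)=90w^2$, $L=\gamma=180$, $\Delta=1$ and $\eta=1/2700$, with all reads current. The printed condition holds. The update is $\alpha_i\leftarrow-2\alpha_i-6\bar\alpha$, where $\bar\alpha$ is the mean of the $\alpha_j$. Hence $\mathbb E\sum_j\alpha_j^2$ grows by a factor of at least $1+3/n$ at each step.

**Very long delays.** If reads may come from arbitrarily old epochs, the bound $e^{-\eta\lambda s}C_0$ can fail under (5). Take $n=1$, $\phi_1(w)=w^2/2$, $L=1$, $\Delta=20$, $\lambda=82$ and $\eta=1/164$. Let the first 20 updates all read $w^0=1$. Then $w^{t+1}=w^t/2-1/164$, so $w^{20}=\frac{83}{82}2^{-20}-\frac1{82}$, and

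$$
C_{20}/C_0=|w^{20}|^2>10^{-4}>e^{-10}=e^{-20\eta\lambda}.
$$

Thus the term $1/\Delta$ in the rate $r$ cannot simply be removed.

**Two steps of the original proof.** Eq. 10 applies Lemma 3 of [4] with an ordinary iterate in place of $w^*$, although the lemma depends on $\nabla P(w^*)=0$. Eqs. 11 and 28 take the mean update to be $\nabla P$ at the stale iterate, as does [5]. For a fixed delay $\tau$, the conditional mean of $v^t$ in (2) is in fact $\nabla P(w^{t-\tau})+\lambda(w^t-w^{t-\tau})$. Appendices A and B use neither step.
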